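# A Depth-Times-Width Law for the Maximal Initial Learning Rate, and Where It Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal initial learning rate $\eta^*$ is the largest constant learning rate at which a randomly initialized network reaches a given validation accuracy within a given number of steps. Experiments suggest that it is a power of $(\text{depth}\times\text{width})$. We prove such a law for wide, deep, Kaiming-initialized ReLU networks trained with large batches and cross-entropy on $k$ balanced classes. The search for $\eta^*$ may extend almost to $\text{width}^{-1/2}$. If the number of steps is much larger than $\log(\text{depth})$ and at most a small multiple of the depth, then $\eta^*$ is of order $1/(\text{depth}\times\text{width})$. There is a sharp transition at $8k/(\text{depth}\times\text{width})$. With many classes this value far exceeds $2/\lambda_1$, where $\lambda_1$ is the initial sharpness. Once the number of steps is a large multiple of the depth, the law fails: with noiseless labels, $\eta^*$ jumps to the top of the search range. The proof reduces early training to a low-dimensional softmax map and gives a Lyapunov function for that map which is valid up to its linear stability threshold.

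## 1 Introduction

Iyer, Hanin and Rolnick (2023) asked how large the learning rate can be if a network is to reach a prescribed validation accuracy early in training. For fully connected ReLU networks of depth $L$ and width $n$, they measured $\eta^*\approx(nL)^{-\alpha}$ with $\alpha$ near $0.7$. They found that $\eta^*$ is insensitive to the accuracy threshold and exceeds $2/\lambda_1$. They also saw the sharpness fall at the start of training, even at small learning rates. Their theorem bounds $\lambda_1$, and they left the theory of $\eta^*$ open.

A bound on curvature does not determine $\eta^*$. A lower bound on $\eta^*$ must follow a trajectory that may start out linearly unstable. An upper bound must show that accuracy is poor at every step and for every larger learning rate. A large loss does not imply this, since an oscillating network can still classify well.

We prove both kinds of bound when the width and batch size are polynomially large in the depth. Our results are as follows.

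- **The depth-times-width law.** For a budget of $T$ steps with $\log L\ll T\le cL$, we show that $\eta^*\asymp 1/(nL)$ (§4.1).
- **The constant.** For $T\ll L$ and high accuracy thresholds, the largest learning rate that reaches and keeps the threshold is $(8k+o(1))/(nL)$. For two classes this is also the value of $\eta^*$.
- **The end of the law.** With noiseless labels, learning takes $\Theta(L)$ steps at every rate from a large multiple of $1/(nL)$ up to $n^{-1/2-\delta}$. The exponent $\alpha$ therefore falls from $1$ to at most $1/2+\delta$ as the budget passes the depth.
- **Sharpness.** We compute the limiting ratio of $8k/(nL)$ to $2/\lambda_1$. It equals the ratio of the initial sharpness to the sharpness after the early transient, and it grows without bound in $k$ (§4.2).

We do not derive the value $\alpha\approx0.7$. It was measured at width proportional to depth, outside our regime, and it lies between our two exponents.

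## 2 Related Work

Karakida et al. (2019) predicted a learning rate of order $1/(nL)$ from the Fisher information, which is a criterion for local stability. Lewkowycz et al. (2020), Cohen et al. (2021) and Kalra and Barkeshli (2023) showed that networks can train beyond $2/\lambda_1$. Jelassi et al. (2023) derived a depth scaling from the first-order size of one update. None of these works bounds a learning rate defined by validation accuracy.

For separable data, Wu et al. (2024) proved convergence of gradient descent with large steps, for logistic regression and wide two-layer networks. Emmanouilidis et al. (2026) treat SGD with cross-entropy. Meng et al. (2024) showed that on non-separable data, stable cycles can exist below the local stability threshold, so local stability does not in general imply convergence. Ahn et al. (2023) proved a sharp step-size transition in a simplified two-layer model with one oscillating and one slowly moving variable.

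The map behind our proof is the multiplicative weights update for a symmetric congestion game. Chotibut et al. (2020) analyze its bifurcation for two strategies and show that it can be chaotic with more. Our Lemma 4 was suggested by Lyapunov arguments for the Ricker population model (Fisher et al., 1979). We do not know an earlier source for it when $k\ge3$.

Several other ingredients are standard. The leading term $L/4$ of the deep tangent kernel appears in Xiao et al. (2020). Our linearization follows Allen-Zhu et al. (2019), uses the sign symmetry of Hanin and Nica (2020), and quotes a concentration theorem of Arora et al. (2019). The long-budget bound is a perceptron argument (Novikoff, 1962).

The closest work is Haas et al. (2025). At fixed depth and for a fixed number of steps, they show that cross-entropy keeps activations bounded for learning rates up to $n^{-1/2}$, and that activations diverge beyond this scale. We determine when a deep network actually learns inside that range. The answer depends on the ratio of training time to depth.

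## 3 Preliminaries

### 3.1 Setup

**Data.** Fix a distribution of pairs $(x,y)$ with $x\in\mathbb R^{n_0}$, $|x|^2=n_0$, and $y$ uniform on $\{1,\dots,k\}$, where $k\ge2$. Writing $(x',y')$ for a sample, we assume
$$\sup_x\ \mathbb E\,\big[1/\angle(x,x')\big]<\infty .$$
This holds for every bounded density on the sphere when $n_0\ge3$. The labels are *noiseless* if $y$ is a function of $x$.

**Network.** With $\sigma$ the ReLU and $h^{(0)}=x$, let
$$z^{(\ell)}=W^{(\ell)}h^{(\ell-1)},\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad f(x)=z^{(L+1)}\in\mathbb R^k .$$
All $L$ hidden layers have width $n$. The initial weights are independent $\mathcal N(0,2/\text{fan-in})$.

**Training.** We run SGD on the mean cross-entropy, with a fresh batch of $B$ samples at each step. The learning rate is $\eta$, except that the input layer may use any fixed fraction of $\eta$ in $[0,1]$. After $s$ steps the network is $f_s$. Its validation accuracy $\mathrm{Acc}_s$ is the probability that, on a new sample, the correct logit is strictly the largest.

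**Regime.** Fix $\delta\in(0,1/4)$. All limits are taken as $L\to\infty$ with
$$n\ge L^{A/\delta},\qquad L^3\le B\le L^{10},\qquad \eta\le u:=n^{-1/2-\delta},$$
where $A$ is a sufficiently large absolute constant. Other constants may depend on the data distribution. We write $a\ll b$ for $a/b\to0$, and $o_P(1)$ for a quantity tending to zero in probability.

### 3.2 The Maximal Initial Learning Rate

Given a threshold $t$ and a budget $T$, define
$$\eta^*=\sup\Big\{\eta\le u:\ \mathbb P\big(\max_{s\le T}\mathrm{Acc}_s\ge t\big)\ge\tfrac12\Big\}.$$
Here $u$ plays the role of the upper search limit in Algorithm 1 of Iyer et al. We also consider the largest rate that reaches the threshold and keeps it:
$$\eta^\circ=\sup\Big\{\eta\le u:\ \mathbb P\big(\min_{T/2\le s\le T}\mathrm{Acc}_s\ge t\big)\ge\tfrac12\Big\}.$$

### 3.3 Attainable Thresholds

At infinite width, one layer maps the angle $\theta_\ell$ between two inputs to $\theta_{\ell+1}$, where
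$$\cos\theta_{\ell+1}=\rho(\cos\theta_\ell),\qquad \rho(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
Let $\bar\theta_\ell$ be the orbit starting at $\pi/2$. Lemma 1 shows that
$$\tau(\theta_0)=\lim_{\ell\to\infty}\Big(\frac{3\pi}{\theta_\ell}-\frac{3\pi}{\bar\theta_\ell}\Big)$$
exists and is strictly decreasing in $\theta_0\in(0,\pi]$. Let $e_1,\dots,e_k$ be the standard basis and $\bar e=(1/k,\dots,1/k)$. Put
$$U(x)=\mathbb E\big[\tau(\angle(x,x'))\,(e_{y'}-\bar e)\big],$$
and let $a_\infty$ be the accuracy of the classifier with logits $U(x)-\mathbb EU$. We will see that this is the classifier a deep network learns first.

For example, let $x$ be uniform on the sphere, $n_0\ge\max(k,3)$, and $y=\arg\max_{i\le k}x_i$. Then $\mathbb EU=0$. Swapping coordinates $i$ and $j$ of $x'$ and using the monotonicity of $\tau$ shows that $U_i(x)>U_j(x)$ whenever $x_i>x_j$. So $a_\infty=1$ for this task.

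## 4 Main Results

We begin with an informal summary.

**Corollary 1 (Informal).** *With a budget well below the depth, the maximal initial learning rate is of order $1/(\text{depth}\times\text{width})$, and high accuracy can be kept exactly up to*
$$\frac{8\times\text{number of classes}}{\text{depth}\times\text{width}}.$$
*With a budget well above the depth and noiseless labels, it is at least $\text{width}^{-1/2-\delta}$.*

### 4.1 Formal Statements

**Theorem 1.** *In the setting of §3.1 the following hold.*

**(a)** *Suppose $\eta nL\to\chi\in(0,8k)$. There is a constant $A_1$ such that, for $\log L\ll T\ll L$,*
$$\min_{A_1\log L\le s\le T}\mathrm{Acc}_s\ge a_\infty-o_P(1).$$

**(b)** *Suppose $\eta nL\to\chi\in(8k,\infty)$ and $\log L\ll T\ll L$. Then*
$$\min_{T/2\le s\le T}\mathrm{Acc}_s\le 1-\tfrac1k+o_P(1).$$
*There is a constant $\chi_k>8k$, with $\chi_2=\infty$, such that for $\chi<\chi_k$ the same bound holds for $\max_{s\le T}\mathrm{Acc}_s$.*

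**(c)** *For every $p>0$ there are $K,c>0$ such that, with probability at least $1-p-o(1)$, simultaneously for all $\eta\in[K/(nL),u]$,*
$$\max_{s\le cL}\mathrm{Acc}_s\le\tfrac1k+o(1).$$

**(d)** *Suppose the labels are noiseless. For every $p>0$ and $t<1$ there is $K'$ such that, for each $\eta\in[1/(nL),u]$,*
$$\mathbb P\Big(\max_{s\le K'L}\mathrm{Acc}_s\ge t\Big)\ge1-p-o(1).$$

**Corollary 2 (Precise Statement of Corollary 1).**

1. *There are $c,K>0$ such that, if $1/k<t<a_\infty$ and $\log L\ll T\le cL$, then for large $L$*
$$\frac{8k-o(1)}{nL}\le\eta^*\le\frac K{nL}.$$
2. *If $1-1/k<t<a_\infty$ and $\log L\ll T\ll L$, then*
$$\eta^\circ=\frac{8k+o(1)}{nL}.$$
*For $k=2$ the same formula holds for $\eta^*$.*
3. *If the labels are noiseless and $t<1$, there is $K'$ such that $\eta^*=n^{-1/2-\delta}$ whenever $T\ge K'L$ and $L$ is large.*

*Proof.* The lower bounds in 1 and 2 follow from (a), applied with budget $\min(T,\sqrt L)$ in the first case. The upper bound in 1 is (c) with $p=1/4$.

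If an upper bound in 2 failed, there would be a subsequence of successful rates with $\eta nL\to\chi\in(8k,\infty]$. This contradicts (b) if $\chi<\infty$, and (c) otherwise. Part 3 is (d) with $\eta=u$ and $p=1/4$. ∎

Part (c) holds for all learning rates at once. So the order $1/(nL)$ also holds in probability if $\eta^*$ is defined separately for each initialization and sequence of batches.

### 4.2 Relationship to Sharpness

Let $\lambda_1(s)$ be the top eigenvalue of the Hessian of the batch loss at step $s$, computed as in automatic differentiation with $\sigma''=0$. Write $q(v)$ for the softmax of $v$, and $S(v)=\operatorname{diag}q(v)-q(v)q(v)^\top$.

**Theorem 2.** *There is a vector $Z\sim\mathcal N(0,I_k)$ on the same probability space such that, with $R_k=k\,\lambda_{\max}(S(\sqrt2Z))$,*
$$\lambda_1(0)=\frac{nL}{4k}\big(R_k+o_P(1)\big).$$
*If $\eta nL\to\chi\in(0,8k)$ and $1\ll s\ll L$, then*
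$$\lambda_1(s)=\frac{nL}{4k}\big(1+o_P(1)\big).$$
*Moreover $R_2\le1$, while $R_k\to\infty$ in probability as $k\to\infty$.*

The critical rate $8k/(nL)$ is thus asymptotic to $R_k\cdot2/\lambda_1(0)$. With many classes, training succeeds far above the classical threshold. The sharpness also falls by the factor $R_k$, however small $\chi$ is. Iyer et al. reported both effects. In our regime they have one cause: the random initial preference of the network for some classes disappears.

### 4.3 Proof Outline for Theorem 1

1. We show that the tangent kernel, divided by $n$, is a constant $\bar K_L\sim L/4$ plus an input-dependent term of order one (Lemmas 1 and 2).
2. The logits then split into a part $b_s$ shared by all inputs and a part $g_s(x)$ that moves about $L$ times more slowly (Lemma 3). With $\kappa=\eta n\bar K_L$, the shared part approximately follows
$$F_\kappa(b)=b-\kappa\,(q(b)-\bar e).$$
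The predictions depend on $x$ only when the leading coordinates of $b_s$ nearly tie.
3. For $\kappa\le2k$, the function $\sum_ie^{3b_i}$ decreases along every orbit (Lemma 4). All coordinates come to tie, and $g_s$ decides the prediction.
4. For $\kappa>2k$ the tie is repelling (Lemma 5). For large $\kappa$ the classes take the lead in turn, and a barrier argument keeps them apart for order $L$ steps (Lemma 6).
5. Polynomials have bounded norm in the kernel's Hilbert space, uniformly in depth. A perceptron argument then gives the matching $O(L)$ bound.

## 5 Conclusion

For wide, deep ReLU networks with short training budgets, the maximal initial learning rate is of order $1/(\text{depth}\times\text{width})$. Above this scale the network fails without leaving the kernel regime. An oscillation shared by all inputs hides what has been learned, and the learned signal needs order $L$ steps to overcome it. Hence no single exponent $\alpha$ describes all budgets.

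The results have several limitations. We need polynomially large widths and batches, balanced classes, and inputs of equal norm. We do not analyze learning rates above $n^{-1/2-\delta}$. For $k\ge3$ we identify the constant for $\eta^\circ$, but only the order of $\eta^*$, because we have not excluded brief returns of a chaotic orbit to a tie. The most important remaining case is width proportional to depth, where the exponent $0.7$ was measured.

## References

- Ahn, Bubeck, Chewi, Lee, Suarez, Zhang. Learning threshold neurons via edge of stability. NeurIPS 2023.
- Allen-Zhu, Li, Song. A convergence theory for deep learning via over-parameterization. ICML 2019.
- Arora, Du, Hu, Li, Salakhutdinov, Wang. On exact computation with an infinitely wide neural net. NeurIPS 2019.
- Chotibut, Falniowski, Misiurewicz, Piliouras. The route to chaos in routing games. NeurIPS 2020.
- Cohen, Kaur, Li, Kolter, Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR 2021.
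- Emmanouilidis, MacDonald, Tarmoun, Vidal. Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930, 2026.
- Fisher, Goh, Vincent. Some stability conditions for discrete-time single species models. Bull. Math. Biol., 1979.
- Haas, Bordt, von Luxburg, Vankadara. On the surprising effectiveness of large learning rates under standard width scaling. NeurIPS 2025.
- Hanin, Nica. Products of many large random matrices and gradients in deep neural networks. Commun. Math. Phys., 2020.
- Iyer, Hanin, Rolnick. Maximal initial learning rates in deep ReLU networks. ICML 2023.
- Jelassi, Hanin, Ji, Reddi, Bhojanapalli, Kumar. Depth dependence of μP learning rates in ReLU MLPs. arXiv:2305.07810, 2023.
- Kalra, Barkeshli. Phase diagram of early training dynamics in deep neural networks. NeurIPS 2023.
- Karakida, Akaho, Amari. Universal statistics of Fisher information in deep neural networks. AISTATS 2019.
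- Lewkowycz, Bahri, Dyer, Sohl-Dickstein, Gur-Ari. The large learning rate phase of deep learning. arXiv:2003.02218, 2020.
- Meng, Orvieto, Cao, De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.
- Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.
- Wu, Bartlett, Telgarsky, Yu. Large stepsize gradient descent for logistic loss. COLT 2024.
- Xiao, Pennington, Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML 2020.

## A Proof of Theorem 1

### A.1 Preparatory Lemmas

For two inputs at angle $\theta_0$, define
$$K_1=\cos\theta_1,\qquad K_{\ell+1}=(1-\theta_\ell/\pi)K_\ell+\cos\theta_{\ell+1}.$$
Since $\theta_\ell\le\pi/2$ for $\ell\ge1$, we have $0\le K_\ell\le\ell$. Let $\bar K_\ell$ be the value at $\theta_0=\pi/2$, and set $D_\ell=K_\ell-\bar K_\ell$.

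**Lemma 1.** *The function $\tau$ exists and is strictly decreasing. For $\theta_0>0$,*
$$\bar K_L/L\to\tfrac14,\qquad D_L\to\tfrac14\tau(\theta_0),\qquad |D_L|\le\min(L,C/\theta_0).$$
*The kernel $K_L$ is positive semidefinite. Each fixed polynomial has norm $O(1)$ in its reproducing kernel Hilbert space $\mathcal H_L$ as $L\to\infty$.*

*Proof.* The angle map is smooth and strictly increasing on $[0,\pi]$. It strictly decreases every positive angle, and it has the expansion $\theta-\theta^2/(3\pi)+O(\theta^3)$. So $w_\ell=3\pi/\theta_\ell$ satisfies
$$w_{\ell+1}=w_\ell+\psi(1/w_\ell),$$
with $\psi$ smooth and positive on $[0,1/3]$ and $\psi(0)=1$. Hence $w_\ell\ge3+c\ell$ uniformly in $\theta_0$, and $w_\ell/\ell\to1$.

At step $\ell$, the difference between two orbits is multiplied by a positive factor $1+O((\ell+1)^{-2})$. The product of these factors converges to a positive limit and is uniformly bounded. This proves the claims about $\tau$ and gives $|w_\ell-\bar w_\ell|\le C/\theta_0$.

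The sequence $a_\ell=\bar K_\ell/\ell$ satisfies
$$a_{\ell+1}=\Big(1-\frac{4+o(1)}\ell\Big)a_\ell+\frac{1+o(1)}\ell,$$
so $a_\ell\to1/4$. Next,
$$D_{\ell+1}=\Big(1-\frac3{w_\ell}\Big)D_\ell+\frac3{w_\ell}\Big[\frac{\bar K_\ell}{\bar w_\ell}(w_\ell-\bar w_\ell)+\frac{w_\ell}3(\cos\theta_{\ell+1}-\cos\bar\theta_{\ell+1})\Big].$$
The second term in the bracket is $O(\ell^{-2}/\theta_0)$. The whole bracket is therefore $O(1/\theta_0)$ and tends to $\tau/4$. The weights $3/w_\ell$ lie in $(0,1)$ and have infinite sum, which proves the claims about $D_L$.

Finally, regard these functions as power series in $v=\cos\theta_0$. The Taylor coefficients of $\rho$ are nonnegative, and they are positive in degree $1$ and in all even degrees. Also $1-\theta_\ell/\pi=\rho'(\cos\theta_\ell)$. Thus $K_L=\sum_ja_{L,j}v^j$ with $a_{L,j}\ge0$ and $a_{L,0}=\bar K_L$.

By Vitali's theorem, for $j\ge1$ the coefficient $a_{L,j}$ converges to that of $\tau/4$. The definition of $\tau$ gives $\tau=\tau\circ\rho\circ\rho-2$. Since $\tau$ is nonconstant with nonnegative coefficients, and all coefficients of $\rho\circ\rho$ are positive, these limits are positive. A monomial of degree $j$ has squared norm at most $n_0^j/a_{L,j}$ in $\mathcal H_L$, which finishes the proof. ∎

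We use one published result, Theorem 3.1 of Arora et al. (2019). Consider a scalar ReLU network in the NTK parametrization with $H$ hidden layers of width at least $CH^6\epsilon^{-4}\log(H/p)$. For two fixed inputs of norm at most one, with probability at least $1-p$, its initial tangent kernel is within $(H+1)\epsilon$ of the infinite-width value.

Write $P=L\log n$. Exponents in $P^C$ are absolute constants, so the choice of $A$ makes $P^C\le n^{\delta/1000}$ for large $L$. Let $\mathcal B$ be the set of weights whose matrices are all within $\omega=n^{-\delta/2}$ of their initial values in operator norm. Let $\Gamma$ scale input-layer coordinates by a number in $[0,1]$.

**Lemma 2.** *Fix $x,x'$. With probability at least $1-n^{-10}$, the initial features satisfy*
$$|h^{(L)}(x)|^2=n(1+o(1)),\qquad |h^{(L)}(x)-h^{(L)}(x')|^2\le Cn/L^2,$$
*and for all $\mathcal W,\mathcal W'\in\mathcal B$,*
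$$\|\nabla f(x;\mathcal W)\|+\max_i\|\nabla^2f_i(x;\mathcal W)\|\le P^C\sqrt n,$$
$$\big\|\nabla f(x;\mathcal W)\,\Gamma\,\nabla f(x';\mathcal W')^\top-nK_L(x,x')I_k\big\|\le n^{1-\delta/10}.$$

*Proof.* **Forward pass.** Apply Bernstein's inequality layer by layer, and use that $\rho$ is 1-Lipschitz. This gives $|h^{(\ell)}|^2/n=1+O(Ln^{-1/3})$, and correlation $\cos\theta_\ell+O(Ln^{-1/3})$ between the two inputs. The first claim follows because $\theta_L\le C/L$. Given the previous layer, the preactivations are i.i.d. Gaussian. So in each layer at most $C_0\sqrt\omega\,n$ of them have absolute value at most $\sqrt\omega$.

**Jacobians.** Let $G^{(\ell)}$ be the diagonal matrix of initial gates at $x$. For $1\le a<b\le L+1$, put
$$M^{b,a}=W^{(b)}G^{(b-1)}\cdots G^{(a+1)}W^{(a+1)}.$$
Negating a row of $W^{(\ell)}$ flips its gate and preserves its squared inner product with any vector. Therefore, given the earlier layers, $G^{(\ell)}W^{(\ell)}$ multiplies the squared norm of a vector by a variable distributed as $\frac2n\sum_i\xi_iN_i^2$. Here the $\xi_i$ are fair bits and the $N_i$ are independent standard Gaussians. (If $h^{(\ell-1)}=0$, the factor is zero.) The factor exceeds $1+1/L$ with probability at most $e^{-cn/L^2}$.

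For fixed unit vectors $v,v'$, it follows that
$$|M^{b,a}v|\le C,\qquad |v'^\top M^{b,a}v|\le r,$$
with failure probabilities $CLe^{-cn/L^2}$ and $CLe^{-cn/L^2}+2e^{-cnr^2}$ respectively.

Unit vectors with $m$ nonzero entries have a support-preserving $1/4$-net of size $e^{Cm\log n}$. Taking $m\asymp n/(L^2\log n)$ with a small constant, and splitting a general vector into blocks, gives $\|M^{b,a}\|\le CP$. Taking $m=m_0:=\lceil2C_0\sqrt\omega\,n\rceil$ shows that every submatrix of $M^{b,a}$ with at most $m_0$ rows and $m_0$ columns has norm at most
$$r_0:=C\omega^{1/4}\sqrt{\log n}.$$

Call a diagonal matrix *admissible* if its entries lie in $[0,1]$ and it differs from $G^{(\ell)}$ in at most $m_0$ places. Replace the gates in $M^{b,a}$ by admissible matrices and expand in the differences. There are at most $L^j$ terms containing $j\ge1$ differences. Each has norm at most $(CP)^2r_0^{j-1}$, and at most $CPr_0^j$ if $b=L+1$. Since $Lr_0\le1/2$, the new product has norm at most $P^C$. For $b=L+1$ it is within $P^C\omega^{1/4}$ of the old one. If we also replace the weights by weights in $\mathcal B$, a second expansion shows that the product changes by at most a further $P^C\omega$.

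**Perturbed forward pass.** Mark quantities at a point of $\mathcal B$ with a tilde, and let $\Delta^{(\ell)}=\tilde z^{(\ell)}-z^{(\ell)}$. Then
$$\Delta^{(\ell+1)}=\tilde W^{(\ell+1)}\hat G^{(\ell)}\Delta^{(\ell)}+(\tilde W^{(\ell+1)}-W^{(\ell+1)})h^{(\ell)},$$
where $\hat G^{(\ell)}$ is diagonal, has entries in $[0,1]$, and differs from $G^{(\ell)}$ only at flipped gates.

Suppose at most $m_0$ gates flip in each layer before $\ell$. The product bound gives $|\Delta^{(\ell)}|\le P^C\omega\sqrt n$. A flipped neuron has $|z_i^{(\ell)}|\le\sqrt\omega$ or $|\Delta_i^{(\ell)}|>\sqrt\omega$. So at most $C_0\sqrt\omega\,n+P^C\omega n\le m_0$ gates flip in layer $\ell$. By induction, all perturbed gate matrices are admissible.

Each block of $\nabla f$ is a backward Jacobian times an activation. Each block of $\nabla^2f_i$ has one further Jacobian factor. This proves the norm bounds, and shows that $\nabla f$ varies by at most $P^C\omega^{1/4}\sqrt n$ on $\mathcal B$. Hence the kernel varies by at most $P^Cn^{1-\delta/8}$.

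**Initial kernel.** The input layer contributes at most $n_0P^C$. For a diagonal entry, condition on the first layer and apply the quoted theorem to the remaining layers, with normalized inputs and $\epsilon=n^{-1/8}$. In our parametrization that kernel is multiplied by $|h^{(1)}(x)||h^{(1)}(x')|$. Its infinite-width value is $K_L$, with $\cos\theta_1$ replaced by the empirical correlation. Since $\rho'$ is $1/2$-Hölder, this replacement costs at most $P^Cn^{-1/6}$.

An off-diagonal entry is a bilinear form in two independent rows of $W^{(L+1)}$. Its matrix depends only on the hidden layers and has norm at most $P^Cn$. By a Gaussian tail bound, the entry is at most $P^Cn^{3/4}$ with the required probability. ∎

### A.2 Reducing Training to a Map on the Logits

Let $\mathbb E_s$ denote the average over $(x',y')$ in batch $s$, and put
$$c_s=e_{y'}-q(f_s(x')),\qquad U_L(x)=\mathbb E[D_L(x,x')(e_{y'}-\bar e)],\qquad \zeta=L^{-3/2}\log L .$$
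By Lemma 1 and dominated convergence, $U_L$ is uniformly bounded and converges pointwise to $U/4$. Fix a reference input $x_\star$.

**Lemma 3.** *With probability $1-o(1)$, there is a set $\mathcal X$ of inputs that has probability $1-o(1)$ and contains the first $L^2$ batches, with the following properties. Uniformly over $x\in\mathcal X$, $s<L^2$ and $\eta\le u$,*
$$f_{s+1}(x)=f_s(x)+\eta n\,\mathbb E_s[K_L(x,x')c_s]+O(\eta n^{1-\delta/10}),\tag{1}$$
$$|f_0(x)-f_0(x_\star)|\le C\sqrt{\log L}/L,\qquad \mathbb E_se_{y'}=\bar e+O(\zeta),\qquad \mathbb E_s|D_L(x,x')|\le C,\tag{2}$$
$$\mathbb E_s[D_L(x,x')(e_{y'}-\bar e)]=U_L(x)+o(1),\qquad \mathbb E_sU_L(x')=\mathbb EU_L+o(1).\tag{3}$$

*Proof.* Apply Lemma 2 to all pairs among the at most $L^{12}$ training inputs, $x_\star$, and one independent test input. Inside $\mathcal B$, a step has length at most $P^Cn^{-\delta}$, so the first $L^2$ steps stay in $\mathcal B$. Along a step, $f(x)$ is continuous and piecewise polynomial. Integrating its derivative gives (1).

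The first bound in (2) is a Gaussian tail bound in $W^{(L+1)}$. The remaining bounds follow from Hoeffding's inequality and a union bound, because $|D_L|\le L$ and $L\sqrt{\log L/B}\to0$. If $x$ belongs to the batch, its own term contributes $O(L/B)$. Markov's inequality turns the statement for one test input into a statement for a set of probability $1-o(1)$. ∎

We work on this event from now on. Let $\kappa=\eta n\bar K_L$, so that $\kappa=(1+o(1))\eta nL/4$. Write $f_0(x_\star)=b_0+\bar f\mathbf 1$, where $b_0$ has coordinate sum zero. By Lemma 2 we may take $Z\sim\mathcal N(0,I_k)$ with $f_0(x_\star)=\sqrt2Z+o_P(1)$. Define
$$b_{s+1}=b_s+\kappa\,\mathbb E_sc_s,\qquad g_s(x)=f_s(x)-b_s-\bar f\mathbf 1.\tag{4}$$
Every $b_s$ has sum zero. The term $\bar f\mathbf 1$ affects neither the softmax nor the predictions. By (1) and (2), on $\mathcal X$,
$$g_{s+1}(x)=g_s(x)+\frac\kappa{\bar K_L}\mathbb E_s[D_L(x,x')c_s]+O(\kappa n^{-\delta/10}),\tag{5}$$
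$$|g_s(x)|\le C\,(\sqrt{\log L}+\kappa s)/L .\tag{6}$$
When $\kappa$ is bounded, it follows that
$$b_{s+1}=F_\kappa(b_s)+O(\varepsilon_s),\qquad \varepsilon_s:=(\sqrt{\log L}+s)/L.\tag{7}$$

### A.3 Dynamics of the Shared Logits

We regard $F_\kappa$ as a map on vectors of sum zero. Its derivative at $0$ is $(1-\kappa/k)I$.

**Lemma 4.** *Let $V(b)=\sum_ie^{3b_i}$. If $0<\kappa\le2k$, then $V(F_\kappa(b))<V(b)$ for all $b\ne0$. Consequently every orbit converges to $0$.*

*Proof.* For $v>0$,
$$\frac d{dv}\Big[e^{6(v-1)}\Big(1-\frac6{v^2}+\frac6{v^3}\Big)\Big]=\frac{6e^{6(v-1)}(v-1)^3(v+3)}{v^4}.$$
So the bracket has its strict minimum, equal to $1$, at $v=1$. Equivalently,
$$v^3e^{-6(v-1)}\le v^3-6(v-1),\tag{8}$$
with equality only at $v=1$.

Put $v_i=kq_i(b)$, so that $\sum_i(v_i-1)=0$. Then
$$\frac{V(F_\kappa(b))}{V(b)}=\frac{\sum_iv_i^3\,e^{-3(\kappa/k)(v_i-1)}}{\sum_iv_i^3}.$$
This ratio is convex in $\kappa$ and equals $1$ at $\kappa=0$. Summing (8) shows that it is less than $1$ at $\kappa=2k$, and hence on all of $(0,2k]$. The sublevel sets of $V$ are compact, so convergence follows. ∎

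**Lemma 5.** *There is $\kappa_k>2k$, with $\kappa_2=\infty$, such that the following holds for $\kappa\in(2k,\kappa_k)$. For almost every $b$ there is $\epsilon>0$ such that every sequence with*
$$|b_0-b|\le\epsilon,\qquad |b_{s+1}-F_\kappa(b_s)|\le\epsilon$$
*satisfies $|b_s|\ge\epsilon$ throughout.*

*Proof.* The map is analytic and its Jacobian determinant is nonzero at $0$. So preimages of null sets are null, and almost every orbit avoids $0$. It suffices to show that such an orbit enters a compact set that excludes $0$ and is mapped into its own interior.

Let $k=2$. Then $a=|b_1-b_2|$ is mapped to $|\phi(a)|$, where $\phi(a)=\kappa\tanh(a/2)-a$. The function $\phi$ is concave, has $\phi'(0)>1$, and has one positive zero $a_0$. While $a\ge a_0$, it decreases by at least $a_0$ per step, so the orbit enters $(0,a_0)$. On $[0,a_0]$ we have $\phi<a_0$. Take $R<a_0$ larger than $\max\phi$ and than the entry point. For all small $r$, concavity shows that $[r,R]$ is mapped into its interior.

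Now let $k\ge3$. Choose a sublevel set $N$ of $V$ that is a neighborhood of $0$, small enough that $|F_\kappa(b)|\ge|b|/2$ on $N$ for all $\kappa$ near $2k$. Since $\langle b,q(b)\rangle\ge\max_ib_i-\log k$,
$$|F_\kappa(b)|^2\le|b|^2-2\kappa(\max_ib_i-\log k)+\kappa^2 .$$
So for $\kappa\in[2k,2k+1]$, every orbit meets a fixed sublevel set $N'\supset N$.

By Lemma 4 at $\kappa=2k$ and compactness, two things hold for $\kappa$ near $2k$. The map sends $N$ into its interior, and it decreases $V$ by a fixed amount on $N'\setminus\operatorname{int}N$. Every orbit therefore enters $N$. Because $\kappa>2k$, there is $r_1$ with $|F_\kappa(b)|>|b|$ for $0<|b|\le r_1$. For small enough $r<r_1/2$, the set $N\cap\{|b|\ge r\}$ has the required properties. ∎

For large $\kappa$, the perturbation $g_s$ need not be small, so (7) is not available. We use instead
$$\beta_s=b_s/\kappa-s\bar e,\qquad Q_s=\mathbb E_sq(f_s(x')),\qquad \beta_{s+1}=\beta_s-Q_s+O(\zeta).$$
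The *leader* is the class with the largest coordinate of $\beta_s$. Suppose $|g_s|\le\epsilon\kappa$ on the batch. If class $i$ lies a distance $d$ below the leader, then
$$k^{-1}e^{-\kappa(d+2\epsilon)}\le Q_{s,i}\le e^{-\kappa(d-2\epsilon)}.\tag{9}$$

When $\beta$ has range $\max_i\beta_i-\min_i\beta_i<1$, view its coordinates as points on the circle $\mathbb R/\mathbb Z$. They cut it into $k$ gaps. Let $m(\beta)$ be the minimum of $4^{-j}|I|$ over all arcs $I$ made of $j$ consecutive gaps, $1\le j\le k$.

**Lemma 6.** *Fix $r>0$ and $\epsilon=r/10$. The following holds for $\kappa\ge K(r)$ and large $L$. Suppose $\beta_s$ has range less than $1$, $m(\beta_s)\ge r$, and $|g|\le\epsilon\kappa$ on $\mathcal X$ during the next $k$ steps. Then in those steps each class leads once, by a margin of at least $3r$. Moreover $\beta_{s+k}$ has range less than $1$, and*
$$m(\beta_{s+k})\ge m(\beta_s)-C\zeta.$$

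*Proof.* Write $m=m(\beta_s)$. Every gap is initially at least $4m$. While the leader's margin is at least $3m$, (9) shows that the other classes have total softmax mass $\Sigma\le ke^{-2\kappa r}$. Up to $O(\zeta)$, the leader falls by $1-\Sigma$ and each other class falls by at most $\Sigma$.

For large $\kappa$ and $L$, each point therefore moves by at most $m/20$ on the circle during the $k$ steps. By induction, the cyclic order is preserved and the margins stay above $3m$. At each step the leader becomes the lowest class, and the range stays below $1$.

Fix an arc $I$ of $j<k$ gaps, and let $d=4^jm$. We must show that its final length is at least $d-C\zeta$. This is clear if its initial length is at least $1.1d$.

Otherwise, the definition of $m$, applied to arcs of $j+1$ gaps, shows that each gap adjacent to $I$ is at least $2.9d$. Throughout the $k$ steps, then, $|I|\le1.2d$ and the adjacent gaps are at least $2.8d$.

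Apart from the $O(\zeta)$ errors, $I$ can shrink in only two ways. Its upper endpoint can fall while not leading, or its lower endpoint can fall by less than $1$ while leading. In the first case the upper endpoint is at least an adjacent gap below the leader. In the second, all other classes are at least an adjacent gap below the leader. By (9), the total loss is at most
$$2k\,e^{-\kappa(2.8d-2\epsilon)}.$$
When the upper endpoint leads, the lower endpoint is at most $1.2d$ below it. At that step the arc gains at least
$$k^{-1}e^{-\kappa(1.2d+2\epsilon)}.$$
Since $1.6d-4\epsilon\ge6r$, the gain exceeds the loss once $e^{6\kappa r}>2k^2$. ∎

### A.4 Completion of the Proof of Theorem 1

**Part (a).** Here $\kappa\to\chi/4\in(0,2k)$. Choose $\mu<1$ and $r>0$ such that $|F_\kappa(b)|\le\mu|b|$ for $|b|\le r$ and large $L$.

Fix $p>0$. By Lemma 4 and (7), there is a fixed $s_0$ such that $|b_{s_0}|\le r$ with probability at least $1-p-o(1)$. On this event, (7) gives
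$$|b_s|\le r\mu^{s-s_0}+C\varepsilon_s,\qquad s_0\le s\le T.\tag{10}$$
Take $A_1=2/\log(1/\mu)$, and let $A_1\log L\le s\le T$. For $j\in[s/2,s]$ we then have $|b_j|=O(s/L)$.

By (6) and (10), the errors $|q(f_i(x'))-\bar e|$ sum to $o(j)$ over $i<j$, uniformly on $\mathcal X$. Also $g_0=o(j/L)$. Summing (5) and using (3) gives
$$g_j(x)=\frac{\kappa j}{\bar K_L}U_L(x)+o(s/L),\qquad x\in\mathcal X .$$

Let $\Pi$ be the projection onto vectors of sum zero, so that $q(v)=\bar e+\Pi v/k+O(|v|^2)$ and $\Pi U_L=U_L$. Put $\tilde b_j=b_j+\frac{\kappa j}{\bar K_L}\mathbb EU_L$. By (2), (3) and (4),
$$\tilde b_{j+1}=(1-\kappa/k)\,\tilde b_j+o(s/L).$$
Iterating from $\lceil s/2\rceil$ gives $\tilde b_s=o(s/L)$. Therefore, uniformly in $s$ and $x\in\mathcal X$,
$$f_s(x)=\bar f\mathbf 1+\frac{\kappa s}{\bar K_L}\big(U_L(x)-\mathbb EU_L+o(1)\big).$$
Since $U_L-\mathbb EU_L\to(U-\mathbb EU)/4$ pointwise, Fatou's lemma gives $\mathrm{Acc}_s\ge a_\infty-o(1)$. As $p$ was arbitrary, (a) follows.

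**Part (b).** Fix $\epsilon>0$. By (6), $g_s=o(1)$ on $\mathcal X$ for $s\le T$. If $\mathrm{Acc}_s\ge1-1/k+\epsilon$, then every class is predicted somewhere on $\mathcal X$, which forces $b_s=o(1)$. For $\chi<\chi_k:=4\kappa_k$, Lemma 5 at $\chi/4$ and (7) exclude this for all $s\le T$, with probability $1-o(1)$. This proves the second claim.

For the first claim, let $s_1=\lceil T/2\rceil$, and let $H$ be the event that $\mathrm{Acc}_s\ge1-1/k+\epsilon$ throughout $[s_1,T]$. Run a second copy of training in which only batch $s_1$ is resampled, and let $H'$ be the corresponding event. Given all the other randomness, $H$ and $H'$ are independent and equally likely. Hence $\mathbb P(H)^2\le\mathbb P(H\cap H')$, and it suffices to show that the right side tends to zero.

Let $d_s$ be the distance between the two copies of $b_s$. Let $r_s$ be the largest distance between the two copies of $g_s(x)$, over inputs in batches $s_1+1,\dots,T$.

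Condition on the history before batch $s_1$. We may assume that $q(f_{s_1})=\bar e+o(1)$ on a set of probability $1-o(1)$, since this holds on $H$. The first coordinate of $c_{s_1}$ then has variance bounded below. The Berry–Esseen theorem gives
$$d_{s_1+1}\ge B^{-1/2}L^{-1/8}$$
with probability $1-o(1)$. Since $\mathbb ED_L(x,x')^2\le CL$ and $|D_L|\le L$, Bernstein's inequality, a union bound and (5) give
$$r_{s_1+1}\le B^{-1/2}L^{-1/4}$$
with probability $1-o(1)$.

On $H\cap H'$, the softmax Jacobian between the two copies is $\Pi/k+o(1)$. The later batches agree, so (4) and (5) give
$$d_{s+1}\ge(\kappa/k-1-o(1))\,d_s-Cr_s,$$
$$r_{s+1}\le r_s+\frac CL(d_s+r_s)+Cn^{-\delta/10}.$$
Fix $1<\mu<\chi/(4k)-1$ and a small $\gamma>0$. Note that $n^{-\delta/10}=o(d_{s_1+1})$. By induction, $r_s\le\gamma d_s$ and $d_{s+1}\ge\mu d_s$. Thus $d_s>1$ after $O(\log L)\ll T$ steps. This contradicts $b_s=o(1)$ in both copies, so $\mathbb P(H\cap H')\to0$.

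**Part (c).** Since $g_0=o(1)$, the initial prediction is constant on $\mathcal X$ with probability $1-o(1)$. Also, uniformly in $\kappa$,
$$\beta_1=b_0/\kappa-q(\sqrt2Z)+o_P(1).$$
Almost surely, $-q(\sqrt2Z)$ has distinct coordinates and range less than $1$. So we can choose $r$ and then $K_0\ge K(r)$ such that, with probability at least $1-p-o(1)$, for all $\kappa\ge K_0$ the vector $\beta_1$ has range less than $1$ and $m(\beta_1)\ge2r$.

By (6), there is $c>0$ with $|g_s|\le r\kappa/10$ for $s\le cL+k$. Since $L\zeta\to0$, Lemma 6 can be applied repeatedly up to step $cL$. At every such step the leading coordinate of $b_s$ exceeds the others by at least $3r\kappa$. All inputs in $\mathcal X$ then receive the same prediction, so $\mathrm{Acc}_s\le1/k+o(1)$. Take $K=5K_0$.

**Part (d).** Choose $R$ so that $|f_0|\le R$ on $\mathcal X$ with probability at least $1-p-o(1)$. Let $T=\lfloor K'L\rfloor$, and define $v_s\in\mathcal H_L^k$ by
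$$v_s=\eta n\sum_{j<s}\mathbb E_j[K_L(\cdot,x')c_j].$$
By (1), $f_s=f_0+v_s+o(\eta nL)$ on $\mathcal X$ for $s\le T$.

Every logit vector satisfies $\langle e_y-q(f),f\rangle\le\log k$. Using also $K_L\le L$ and $\eta nL\ge1$,
$$\|v_{s+1}\|^2\le\|v_s\|^2+2\eta n\,\mathbb E_s\langle c_s,v_s(x')\rangle+2\eta^2n^2L\le\|v_s\|^2+C_R\,\eta^2n^2L .$$
Hence $\|v_T\|\le\eta n\sqrt{C_RLT}$.

The labels are noiseless, so for each $\epsilon>0$ there is a vector of polynomials $\varphi$ with $\mathbb E|\varphi(x)-e_y|\le\epsilon$. By Lemma 1, its norm in $\mathcal H_L^k$ is at most some $C_\varphi$. The reproducing property gives
$$\frac1T\sum_{s<T}\mathbb E_s\langle c_s,\varphi(x')\rangle=\frac{\langle v_T,\varphi\rangle}{\eta nT}\le C_\varphi\sqrt{C_RL/T}.$$
Now $\langle c_s,e_{y'}\rangle=1-q_{y'}(f_s(x'))$ is nonnegative, and it is at least $1/2$ on a misclassified sample. Each batch is fresh, so Hoeffding's inequality replaces batch averages by population averages at a cost of $o_P(1)$. Since $|c_s|\le2$,
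$$\frac1T\sum_{s<T}(1-\mathrm{Acc}_s)\le4\epsilon+2C_\varphi\sqrt{C_RL/T}+o_P(1).$$
Taking $\epsilon$ small and then $K'$ large makes the right side less than $1-t$. ∎

## B Proof of Theorem 2

The Hessian of the batch loss is
$$\mathbb E_s\big[\nabla f^\top S(f_s)\nabla f\big]-\mathbb E_s\Big[\sum_ic_{s,i}\nabla^2f_i\Big].$$
By Lemma 2, the second term has norm $O(P^C\sqrt n)=o(n)$. The first has the same nonzero eigenvalues as the block matrix
$$\frac1B\,S(f_s(x))^{1/2}\,\nabla f(x)\nabla f(x')^\top S(f_s(x'))^{1/2},$$
indexed by pairs of inputs in the batch.

Replace $\nabla f(x)\nabla f(x')^\top$ by $n\bar K_LI_k$. By Lemma 2, the last bound in (2), and the Schur test, this changes the matrix by $O(n)$ in operator norm. Therefore
$$\lambda_1(s)=n\bar K_L\,\lambda_{\max}\big(\mathbb E_sS(f_s(x'))\big)+O(n).$$
At $s=0$ we have $f_0=\sqrt2Z+o_P(1)$ on the batch, which gives the first formula. For $\chi<8k$ and $1\ll s\ll L$, (6) and (10) give $S(f_s)=\Pi/k+o_P(1)$, which gives the second.

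For $k=2$ we have $R_2=4q_1q_2\le1$. In general, eigenvalue interlacing bounds $\lambda_{\max}(S)$ below by the second largest softmax probability. If $Z_{(2)}$ is the second largest coordinate of $Z$, then
$$R_k\ge\frac{e^{\sqrt2Z_{(2)}}}{k^{-1}\sum_ie^{\sqrt2Z_i}}.$$
As $k\to\infty$, the denominator tends to $e$ and the numerator tends to infinity in probability. ∎
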